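# Tight deterministic lower bounds for the Chvátal-Gomory rank under a cardinality constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** For large $n$ and every $3\le d\le n$, we construct in deterministic polynomial time a halfspace whose intersection with the uniform matroid polytope $\{x\in[0,1]^n:\sum_i x_i\le d\}$ has Chvátal-Gomory rank $\Omega(nd)$. We show that this order is optimal among all rational polytopes in the 0/1 cube whose integer points have at most $d$ ones. Without the cardinality constraint, we give a deterministic family of rank at least $n^2/63$ for all large $n$.

## 1. Introduction

The Chvátal-Gomory procedure approaches the integral hull $P_I:=\operatorname{conv}(P\cap\mathbb Z^n)$ of a rational polytope $P\subseteq\mathbb R^n$ by rounding valid inequalities. One round produces the rational polytope
$$P':=\{x: ax\le\lfloor b\rfloor\text{ whenever } a\in\mathbb Z^n\text{ and } ax\le b\text{ is valid for }P\}.$$
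We write $P^{(t)}$ for the result of $t$ rounds. The *rank* $\operatorname{rk}(P)$ is the least $t$ with $P^{(t)}=P_I$. Every face $F$ of $P$ satisfies $F'=P'\cap F$ (see [12, Chapter 23] for these facts). Throughout, $e$ is the all-one vector, $\mathfrak e$ is Euler's number, $\log$ has base 2, $[n]:=\{1,\dots,n\}$, and
$$U_{n,d}:=\{x\in[0,1]^n: ex\le d\}\qquad(d\in[n]).$$

For $P\subseteq[0,1]^n$, the upper bound $O(n^3\log n)$ of [3] was lowered to $O(n^2\log n)$ in [6] and recently to $O(n^2)$ by Del Pia [5]. Polytopes of rank $n$ appear in [4], and polytopes of rank $(1+\epsilon)n$ for a small $\epsilon>0$ in [6]. Pokutta and Stauffer replaced the random graphs behind the latter bound by a deterministic construction.

**Lemma 1.1.** [10, Lemma 3.1] *Let $\lambda=(m-1)/m$ for an integer $m\ge2$. Then $\operatorname{conv}(U_{n,d}\cup\{\lambda e\})$ has rank at least $d\ln(\lambda n/d)$.*

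Their main result [10, Theorem 3.5] delays the procedure by another $n-1$ rounds without changing the integral hull, and states the bound $(1+1/\mathfrak e-o(1))n$. (Its proof takes $m=2$, for which Lemma 1.1 yields $1/(2\mathfrak e)$ in place of $1/\mathfrak e$. We do not use that theorem.) Rothvoß and Sanità then reached the quadratic order with randomly chosen weights.

**Theorem 1.2.** [11, Theorem 1] *There are vectors $c\in\mathbb Z^n_+$ for which the convex hull of $\{x\in\{0,1\}^n: cx\le ce/2\}$ and $\frac34e$ has rank $\Omega(n^2)$.*

The worst-case order in terms of $n$ alone is therefore known. These results do not, however, determine the role of the parameter $d$ on which the construction of [10] is based. For polytopes with $P_I\subseteq U_{n,d}$ they give $\Omega(n+d^2)$, by placing Theorem 1.2 in a $d$-dimensional face, against the upper bound $O(n^2)$.

We show that the right order is $nd$. For large $n$ and every $d\ge3$, rank $\Omega(nd)$ is attained by cutting $U_{n,d}$ with one deterministically constructed inequality. In particular, the rank can be superlinear as soon as $d$ is unbounded. The condition $d\ge3$ is necessary here, as rational polytopes inside $U_{n,2}$ have bounded rank. When $d$ is proportional to $n$, these bounds have the same order as those of [5, 11]. For the unconstrained cube we give a second construction, which raises the deterministic bound of [10] to $n^2/63$ for large $n$. We do not determine the optimal constants.

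The closest precursor of our sparse construction is [2, Proposition 7 and Corollary 8], where a chain of sparse equations forces exponential coefficients and rank $\Omega(n/\log n)$. We need more: an integer vector must fail a constant fraction of such a system, measured by total violation, unless its right-hand side is zero or exponentially large. To achieve this we borrow Chinese remainder codes (see [8]) and concatenation in the style of Justesen [9] from coding theory.

Section 2 provides the lower bound technique. In Section 3 we apply it inside $U_{n,d}$, and in Section 4 we apply it in the whole cube. Section 5 contains the matching upper bound.

## 2. Establishing lower bounds along a ray

For a finite non-empty set $S\subseteq\mathbb Z^n$, let $h_S(a):=\max_{x\in S}ax$. Given $u,v\in\mathbb R^n$ and $\epsilon>0$, we follow [11] and call $a\in\mathbb Z^n$ *$\epsilon$-critical* if
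$$a(u+\epsilon v)>h_S(a).$$
Only critical vectors can cut off $u+\epsilon v$ from a polytope containing $S$. The next lemma is a variant of [10, Lemma 2.1] and [11, Lemma 3]. The method goes back to [4].

**Lemma 2.1.** *Let $P$ be a rational polytope containing $S$ and $u+\epsilon_0v$. Let $0<\epsilon_1<\epsilon_0$ and $\gamma>0$. Suppose that $\epsilon\cdot av\ge\gamma$ whenever $\epsilon\in[\epsilon_1,\epsilon_0]$ and $a$ is $\epsilon$-critical. If $T:=\lfloor\gamma\ln(\epsilon_0/\epsilon_1)\rfloor\ge1$, then $u+\epsilon_1v\in P^{(T)}$.*

*Proof.* Put $\lambda:=(\epsilon_0/\epsilon_1)^{1/T}\ge1+1/\gamma$. It suffices to show, for $\epsilon\in[\epsilon_1,\epsilon_0]$, that $u+\lambda\epsilon v\in P^{(t)}$ implies $u+\epsilon v\in P^{(t+1)}$.

Let $ax\le b$ with $a\in\mathbb Z^n$ be valid for $P^{(t)}$. As $S\subseteq P^{(t)}$, we have $h_S(a)\le\lfloor b\rfloor$. This gives $a(u+\epsilon v)\le\lfloor b\rfloor$ if $a$ is not $\epsilon$-critical. If it is, then
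$$a(u+\epsilon v)\le b-(\lambda-1)\epsilon\cdot av\le b-1<\lfloor b\rfloor.\qquad\square$$

As an illustration, take $S=U_{n,d}\cap\mathbb Z^n$, $u=0$, $v=e$ and $\epsilon\le1$. A vector with at most $d$ positive entries is not $\epsilon$-critical, so critical vectors satisfy $\epsilon\cdot ae>h_S(a)\ge d$. Taking $\gamma=d$ and letting $\epsilon_1$ decrease to $d/n$ recovers Lemma 1.1. Our aim is to keep $\gamma$ of order $d$ while making $\epsilon_0/\epsilon_1$ exponential in $n$.

We also want a short inequality description. This costs one additional variable with a large coefficient.

**Lemma 2.2.** *Let $n\ge3$, $c\in\mathbb Q^n_+$ and $S=\{x\in U_{n,d}\cap\mathbb Z^n: cx\le\beta\}$. Let $\epsilon_0>\dots>\epsilon_s>0$ be rational. Let $u,v\in\mathbb Q^n$ satisfy $cu=\beta$, $cv>0$ and $u,\,u+\epsilon_0v\in U_{n,d}$. Suppose for every $i\in[s]$ that $\epsilon\cdot av\ge\gamma_i$ whenever $\epsilon\in[\epsilon_i,\epsilon_{i-1}]$ and $a$ is $\epsilon$-critical, and that*
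$$T_i:=\lfloor(1-1/n)\,\gamma_i\ln(\epsilon_{i-1}/\epsilon_i)\rfloor\ge1.$$
*Then, with $M:=n\cdot ce\cdot\epsilon_0/\epsilon_s$, the polytope*
$$P:=\{(x,y)\in U_{n+1,d+1}: cx+My\le\beta+M\}$$
*has rank larger than $T_1+\dots+T_s$.*

*Proof.* Let $\delta:=\epsilon_s\,cv/(n\cdot ce)$. We have $\beta\ge0$, and $\beta+\epsilon_s\,cv\le ce$ because $u+\epsilon_sv\in[0,1]^n$. Hence $\delta\le1/n$. Define
$$\tilde S:=(S\times\{1\})\cup\{0\},\qquad \tilde u:=(1-\delta)(u,1),\qquad\tilde v:=(1-\delta)(v,0).$$
Then $\tilde S\subseteq P$, and $\tilde u+\epsilon_0\tilde v\in P$ because $M\delta=\epsilon_0\,cv$.

If $(a,a')$ is $\epsilon$-critical for $\tilde S,\tilde u,\tilde v$, then
$$(1-\delta)\big(a(u+\epsilon v)+a'\big)>\max\{0,\;h_S(a)+a'\}.$$
The left-hand side is positive, so omitting the factor $1-\delta$ preserves the inequality. Thus $a$ is $\epsilon$-critical for $S,u,v$. For $\epsilon\in[\epsilon_i,\epsilon_{i-1}]$ we obtain $\epsilon\cdot(a,a')\tilde v\ge(1-1/n)\gamma_i$. Applying Lemma 2.1 to each interval in turn shows that $\tilde u+\epsilon_s\tilde v\in P^{(T_1+\dots+T_s)}$.

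Finally, $cx\le\beta+(1-y)\,ce$ is valid for $P_I$. The point $\tilde u+\epsilon_s\tilde v$ violates it, since
$$(1-\delta)(\beta+\epsilon_s\,cv)\ge\beta+(n-1)\delta\,ce>\beta+\delta\,ce.\qquad\square$$

## 3. Constructing a lower bound for every cardinality $d\ge3$

A *system* consists of items with non-negative weights $c_i$, together with a family of *edges*. Each edge is a set of two or three items of total weight exactly 1. For an integer vector $a$ indexed by the items, write $a(f):=\sum_{i\in f}a_i$. For $N\in\mathbb Z$ define the *defect*
$$\operatorname{def}(a,N):=\sum_{f\text{ edge}}|a(f)-N|.$$
We first build a small system whose defect is large unless $N$ is divisible by a given prime. The multiplier $g$ in the proof plays the same role as the multiplier in the inner codes of [9].

**Lemma 3.1.** *Let $\ell\ge6$ and let $p$ be a prime with $2^{\ell-1}<p<2^\ell$. In time polynomial in $p$ we can construct a system with the following properties.*

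1. *It has at most $16\ell$ items. Each has weight in $\frac1p\mathbb Z$ and lies in at most six edges.*
2. *The number of edges is even and lies between $10\ell$ and $20\ell$. At most one fifth of the edges have three items.*
3. *$\operatorname{def}(a,N)>\ell/80$ for all integer vectors $a$ and all $N\not\equiv0\pmod p$.*

*Proof.* List the powers $1,2,\dots,2^{\ell-1}$, followed by the partial sums with at least two terms of the binary expansion of $p$. This gives numbers $\nu_0=1,\nu_1,\dots,\nu_m=p$ with $\ell\le m\le2\ell$ and $0<\nu_t<p$ for $t<m$. For each $t\in[m]$ we have $\nu_t=\nu_{i(t)}+\nu_{j(t)}$ with $i(t),j(t)<t$. Every index occurs at most three times among the $i(t),j(t)$.

For $g\in[p-1]$ we define a system $H_g$. Let $\omega_t$ be the fractional part of $\nu_tg/p$, which vanishes only for $t=m$. For each $0\le t<m$, create two *positive* items of weight $\omega_t$ and two *negative* items of weight $1-\omega_t$. Make each of the four positive-negative pairs an edge. For each $t\in[m]$, with $i=i(t)$ and $j=j(t)$, add one further edge $f_t$:

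- if $\omega_i+\omega_j<1$, take positive items of $i$ and $j$ and a negative item of $t$;
- if $\omega_i+\omega_j>1$, take negative items of $i$ and $j$ and a positive item of $t$;
- if $\omega_i+\omega_j=1$, which happens exactly for $t=m$, take positive items of $i$ and $j$.

When $i=j$ we use both copies. All edges have weight 1. There are $4m$ items and $5m$ edges, of which $m-1$ have three items. Each item lies in at most $2+1+3$ edges.

Fix $a$ and $N$ and put $r:=a-Nc$, so that $r(f)=a(f)-N\in\mathbb Z$ for every edge $f$. For $t<m$, let $\rho_t$ be the value of $r$ on the first positive item of $t$, and let $D_t$ be the sum of $|r(f)|$ over the four pairs of $t$. Put $\rho_m=D_m=0$. On positive items of $t$, the vector $r$ differs from $\rho_t$ by an integer of absolute value at most $D_t$. On negative items it differs from $-\rho_t$ by such an integer. Hence $z_t:=\rho_t-\rho_{i(t)}-\rho_{j(t)}$ is an integer with
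$$|z_t|\le|r(f_t)|+D_{i(t)}+D_{j(t)}+D_t .$$
Summing over $t\in[m]$ gives $\|z\|_1\le4\operatorname{def}(a,N)$.

Unrolling the recursion for $\rho_t$ yields $0=\rho_m=p\rho_0+\lambda z$, where $\lambda\in\mathbb Z^m$ depends only on $p$. As $p\rho_0$ is an integer congruent to $-Ng$, we get $Ng\equiv\lambda z\pmod p$. Therefore, if the defect in $H_g$ is at most $\ell/80$, the residue of $Ng$ lies in
$$B:=\{\lambda z\bmod p: z\in\mathbb Z^m,\ \|z\|_1\le\ell/20\}.$$
The number of vectors $z$ occurring here is at most
$$64^{\ell/20}\sum_{z\in\mathbb Z^m}64^{-\|z\|_1}\le2^{0.3\ell}\,(65/63)^{2\ell}\le2^{0.4\ell}.$$
So there are at most $2^{0.8\ell}<p-1$ quotients modulo $p$ of two non-zero elements of $B$. By enumeration we find $g\in[p-1]$ that is not such a quotient. For $N\not\equiv0$, the residues of $N$ and $Ng$ cannot both lie in $B$. The disjoint union of $H_1$ and $H_g$ is the required system. $\square$

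A large defect means that some edges have value well above the average. By selecting $k$ disjoint edges we collect this surplus $k$ times. Let $\chi_f$ denote the characteristic vector of $f$.

**Lemma 3.2.** *Consider a system with an even number $E$ of edges in which each item lies in at most six edges. Let $k$ be an integer with $1\le k\le E/32$, and let $u:=\frac kE\sum_f\chi_f$. Suppose that $S$ contains the characteristic vector of every union of $k$ disjoint edges. Then for every integer vector $a$ there is $N\in\mathbb Z$ with*
$$h_S(a)-au\ge\frac kE\operatorname{def}(a,N).$$

*Proof.* Order the edges so that $a(f_1)\ge\dots\ge a(f_E)$, and choose $k$ disjoint edges greedily. An edge meets at most 16 edges, itself included, so the $j$-th chosen edge has index at most $16(j-1)+1$. Its value is thus at least the average of $a(f_i)$ over $16(j-1)<i\le16j$. Since $16k\le E/2$,
$$h_S(a)\ge\frac1{16}\sum_{i\le16k}a(f_i)\ge\frac{2k}E\sum_{i\le E/2}a(f_i).$$
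With $N:=a(f_{E/2})$ we conclude that
$$h_S(a)-au\ge\frac kE\Big(\sum_{i\le E/2}a(f_i)-\sum_{i>E/2}a(f_i)\Big)=\frac kE\operatorname{def}(a,N).\qquad\square$$

Combining the systems of many primes gives our main lower bound.

**Theorem 3.3.** *There are constants $\eta>0$ and $n_0$ such that, for all $n\ge n_0$ and $3\le d\le n$, one can compute in deterministic polynomial time $w\in\mathbb Q^n_+$ and $b\in\mathbb Q$ with*
$$\operatorname{rk}\big(\{x\in U_{n,d}: wx\le b\}\big)\ge\eta\,nd .$$

*Proof.* Let $\ell:=\lceil2\log n\rceil$ and $s:=\lfloor(n-1)/(16\ell)\rfloor$. By the prime number theorem, there are at least $s$ primes between $2^{\ell-1}$ and $2^\ell$ for large $n$. Take the disjoint union of the systems of Lemma 3.1 for the first $s$ of them. Add items of weight 0, lying in no edge, until there are $n-1$ items. The number $E$ of edges is even and satisfies $n/2\le10\ell s\le E\le20\ell s$.

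Put $Q:=2^{(\ell-1)\lfloor s/2\rfloor}$, so that $\log Q=(1+o(1))\,n/32$. An integer $N\in[Q]$ is divisible by at most $s/2$ of our primes. Hence
$$\frac{\operatorname{def}(a,N)}E\ge\frac{(s/2)(\ell/80)}{20\ell s}=\frac1{3200}\qquad\text{for all integer }a\text{ and all }N\in[Q].\tag{1}$$

Let $k,u,S$ be as in Lemma 3.2 and put $v:=u$. We claim that
$$\epsilon\cdot av\ge k/3200\qquad\text{whenever }\epsilon\in[1/Q,1/3]\text{ and }a\text{ is }\epsilon\text{-critical}.\tag{2}$$
Indeed, for the integer $N$ given by Lemma 3.2,
$$\epsilon\cdot au>h_S(a)-au\ge\frac kE\operatorname{def}(a,N)\ge|au-kN|.$$
Thus $au>0$ and $\frac23au<kN<\frac43au$. In particular $N\ge1$. If $N\le Q$, then (2) follows from (1). If $N>Q$, then $\epsilon\cdot au>\frac34k\epsilon Q\ge\frac34k$. This proves the claim.

Note also that $cu=k$, that $u_i\le6k/E\le3/16$ for all $i$, and that $eu\le11k/5$. So $\frac43u$ lies in the cube and has coordinate sum less than $3k$.

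Suppose that $d\ge4$. Choose $k:=\min\{\lfloor(d-1)/3\rfloor,\lfloor E/32\rfloor\}$, which is at least $d/100$ for large $n$. The set
$$S:=\{x\in U_{n-1,d-1}\cap\mathbb Z^{n-1}: cx\le k\}$$
contains all unions of $k$ disjoint edges. By (2), Lemma 2.2 applies in dimension $n-1$ with the single interval $[1/Q,1/3]$. It yields a polytope of the required form whose rank is at least
$$(1-o(1))\frac k{3200}\ln(Q/3)=\Omega(nd).$$

Suppose now that $d=3$. Add one more item of weight 0, take $k=1$, and let
$$P:=\{x\in U_{n,3}: cx\le1+2^{-3\ell}\},\qquad S:=P\cap\mathbb Z^n.$$
A sum of at most three weights has denominator less than $2^{3\ell}$, so $cx\le1$ is valid for $P_I$. Hence $(1+2^{-3\ell})u\in P$ and $(1+1/Q)u\notin P_I$. By (2) and Lemma 2.1,
$$\operatorname{rk}(P)>\lfloor\ln(2^{-3\ell}Q)/3200\rfloor=\Omega(n).$$

All primes are $O(n^2)$ and all coefficients have polynomial encoding length, so both constructions take polynomial time. $\square$

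Like the polytopes of Lemma 1.1 (see [10, Remark 3.3]), these polytopes are described by linearly many inequalities, here $2n+2$. They lie inside $U_{n,d}$, which in [10] is the integral hull at which the procedure ends.

## 4. Constructing a better deterministic bound in the whole cube

For $d=n$, Theorem 3.3 gives a quadratic bound with a very small constant. We now replace the sparse systems by dense blocks, again one for each prime. Let $\langle t\rangle$ be the distance from $t\in\mathbb R$ to the nearest integer, and fix $\kappa:=0.0919<1/(4\mathfrak e)$. The covering part of the next lemma follows Erdős and Rényi [7].

**Lemma 4.1.** *Let $\ell$ be sufficiently large, let $\ell':=\ell+\lceil\log\ell\rceil$, and let $p$ be a prime with $2^{\ell-2}<p<2^{\ell-1}$. In deterministic time polynomial in $p$ we can find $\alpha\in\{0,\dots,p-1\}^{\ell'}$ such that*

1. *every residue modulo $p$ is of the form $\alpha x$ with $x\in\{0,1\}^{\ell'}$;*
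2. *$\sum_i\langle\theta\alpha_i\rangle\ge\kappa\ell$ for every real $\theta$ with $\langle\theta\rangle\ge1/(2p)$.*

*Proof.* Let $\Theta$ consist of the multiples of $1/(2p\ell)$ in $[1/(2p),1/2]$, so that $|\Theta|\le p\ell$. Call $\theta\in\Theta$ *bad* if $\sum_{i\le\ell}\langle\theta\alpha_i\rangle<\kappa\ell+1$. This sum is even and 1-periodic in $\theta$, and it changes by less than 1 when $\theta$ moves by at most $1/(2p\ell)$. Property 2 therefore holds if no $\theta\in\Theta$ is bad.

Choose $\alpha_1,\dots,\alpha_\ell$ independently and uniformly, and let $X$ be the number of bad points. We show that $\mathbb EX=o(1)$. By Dirichlet's approximation theorem, each $\theta\in\Theta$ admits coprime integers $g,b$ with $1\le b\le p/\ell$ and $|\theta-g/b|\le\ell/(bp)$.

Suppose first that $b>\ell$. The function $\varphi(t):=\exp(-4\mathfrak e\langle t\rangle)$ is Lipschitz, and $\int_0^1\varphi\le1/(2\mathfrak e)$. Modulo 1, any $b$ consecutive multiples of $\theta$ arise from $b$ equally spaced points by moving each by at most $\ell/p$. Splitting $\{0,\dots,p-1\}$ into runs of length $b$ leaves fewer than $p/\ell$ numbers over. Hence $\mathbb E\varphi(\theta\alpha_i)\le1/(2\mathfrak e)+O(1/\ell)$. By Markov's inequality, $\theta$ is bad with probability at most
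$$\exp\big(4\mathfrak e(\kappa\ell+1)\big)\Big(\frac1{2\mathfrak e}+O(1/\ell)\Big)^\ell=O\big(2^{-\ell}\exp(-(1-4\mathfrak e\kappa)\ell)\big).$$
As $|\Theta|\le2^\ell\ell$, these points contribute $o(1)$ to $\mathbb EX$.

The number of $\theta\in\Theta$ with $b\le\ell$ is at most $\sum_{b\le\ell}(b+1)(4\ell^2/b+1)=O(\ell^3)$. For these we use
$$\mathbb E\cos(2\pi\theta\alpha_i)=\frac1{2p}+\frac{\sin((2p-1)\pi\theta)}{2p\sin(\pi\theta)}\le\frac1\pi+o(1)\le\frac13 .$$
Since $\pi\langle t\rangle\ge\sin^2(\pi t)=(1-\cos2\pi t)/2$, we get $\mathbb E\langle\theta\alpha_i\rangle\ge1/(3\pi)>\kappa$. By Hoeffding's inequality, each such $\theta$ is bad with probability $\exp(-\Omega(\ell))$. Thus $\mathbb EX=o(1)$.

Next let $C$ be the number of pairs $x,x'\in\{0,1\}^\ell$ with $\sum_{i\le\ell}\alpha_i(x_i-x_i')\equiv0\pmod p$, and put $Y:=p\,4^{-\ell}C-1$. By the Cauchy-Schwarz inequality, the subset sums of $\alpha_1,\dots,\alpha_\ell$ represent at least $p/(1+Y)$ residues. In particular $Y\ge0$. A pair with $x\ne x'$ is counted with probability $1/p$, so $\mathbb EY=(p-1)2^{-\ell}<1/2$.

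We now apply the method of conditional expectations (see [1]) to $X+Y$. For $X$, the conditional expectations are computed by dynamic programming, as all sums involved are multiples of $1/(2p\ell)$ in $[0,\ell]$. For $Y$, we enumerate the $4^\ell\le16p^2$ pairs. In time polynomial in $p$ we thus obtain $\alpha_1,\dots,\alpha_\ell$ with $X+Y<1$. Then no point is bad, and the set $Z$ of unrepresented residues has density less than $1/2$.

Appending an entry $\alpha_i$ replaces $Z$ by $Z\cap(Z+\alpha_i)$, whose average size over all choices of $\alpha_i$ is $|Z|^2/p$. We append the best choice $\lceil\log\ell\rceil$ times. The density is then at most $2^{-\ell}<1/p$, which proves property 1. $\square$

We now define weights $c$ on $n-1$ items, for $n$ large. Put
$$\ell:=\lceil2\log n\rceil,\qquad B:=\lceil n^{2/3}\rceil,\qquad m:=\lfloor(n-1-4B)/\ell'\rfloor,$$
so that $m\ell=(1-o(1))n$. Choose distinct primes $p_1,\dots,p_m$ between $2^{\ell-2}$ and $2^{\ell-1}$. They are all smaller than $n^2$. The items are:

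- for each $j\in[m]$, a *block* of $\ell'$ items with weight vector $c^j:=\alpha^j/p_j$, where $\alpha^j$ is given by Lemma 4.1 for $p_j$;
- $2B$ *unit* items of weight 1 and $2B$ *large* items of weight $B$;
- the remaining items, of weight 0.

Let $u$ be 0 on the remaining items and $1/2$ elsewhere. Let $v$ be $1/(2B^2)$ on the large items and 0 elsewhere, so that $cv=1$. Put $\beta:=cu$ and $S:=\{x\in\{0,1\}^{n-1}: cx\le\beta\}$. A superscript $j$ denotes restriction to block $j$.

As in [11, Lemma 5], we bound $h_S(a)$ from below by filling the knapsack with items on which $a$ is nearly proportional to $c$. Here any set of blocks can do the filling, and randomization makes it almost free.

**Lemma 4.2.** *Let $a\in\mathbb Z^{n-1}$, $q:=av$ and $r:=a-qc$. Let $f$ be an integer with $3\le f<m$, and let $R$ be the sum of the $m-f$ largest of the numbers $\|r^j\|_1$. Then*
$$h_S(a)-au\ge\Big(\frac12-\frac1n\Big)R-\max\{q,0\}\cdot n^4\,2^{-(\ell-2)f}.$$

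*Proof.* Let $F$ consist of $f$ blocks with the smallest values $\|r^j\|_1$. Put $\Pi:=\prod_{j\in F}p_j$, so that $\Pi>2^{(\ell-2)f}\ge n^4$. We construct a random $x\in S$ that vanishes on the remaining items.

In the blocks outside $F$, set $x_i=1$ exactly if $r_i>0$. Let
$$\tau:=\sum_{j\in[m]}c^ju^j-\sum_{j\notin F}c^jx^j.$$
Choose $t$ uniformly among the $n^4$ largest integers not exceeding $\tau\Pi$. Then $\sigma:=\tau-t/\Pi$ lies in $[0,n^4/\Pi)$. For $j\in F$, let $t_j:=t\,(\Pi/p_j)^{-1}\bmod p_j$, and choose $x^j$ uniformly among the 0/1 solutions of $\alpha^jx^j\equiv t_j\pmod{p_j}$. By the Chinese remainder theorem,
$$Z:=\frac t\Pi-\sum_{j\in F}c^jx^j=\sum_{j\in[m]}c^j(u^j-x^j)-\sigma$$
is an integer. Moreover $|Z|\le n$.

Round $Z/B$ randomly, and without bias, to a neighbouring integer $Z_1$. Put $Z_2:=Z-BZ_1$. Then $|Z_1|,|Z_2|\le B$ and $\mathbb EZ_2=0$. Select $B+Z_1$ large items and $B+Z_2$ unit items uniformly at random. Now $cx=\beta-\sigma$, so $x\in S$ and
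$$a(x-u)=r(x-u)-q\sigma .$$

It remains to estimate $\mathbb E\,r(x-u)$. The blocks outside $F$ contribute $R/2$. Each unit item has expectation $1/2$ and contributes nothing. The large items all have the same expectation, and $r$ sums to zero over them by the choice of $q$, so they contribute nothing either.

Finally let $j\in F$. If $t_j$ were exactly uniform, then $x^j$ and $e-x^j$ would have the same distribution, because complementation permutes the solution sets of the residues. The actual distribution of $t_j$ is within total variation distance $p_j/n^4\le n^{-2}$ of uniform. Hence $|\mathbb Ex_i-1/2|\le n^{-2}$ throughout block $j$. As $\|r^j\|_1\le R$, the blocks in $F$ together contribute at least $-R/n$. The claim follows from $h_S(a)\ge\mathbb E\,ax$. $\square$

**Theorem 4.3.** *For all sufficiently large $n$, one can compute in deterministic polynomial time an inequality description of a polytope $P\subseteq[0,1]^n$ with $\operatorname{rk}(P)\ge n^2/63$.*

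*Proof.* Put $\epsilon_f:=n^5\,2^{-(\ell-2)f}$ and note that $\epsilon_3\le64/n\le1$. Let $4\le f<m$, let $\epsilon\in[\epsilon_f,\epsilon_{f-1}]$, and let $a$ be $\epsilon$-critical. With $q,r,R$ as in Lemma 4.2, we claim that
$$\epsilon q\ge\gamma_f:=\Big(\frac12-\frac2n\Big)\kappa\ell\,(m-f).\tag{3}$$

Criticality and Lemma 4.2 give $\epsilon q>(\frac12-\frac1n)R-\max\{q,0\}\,\epsilon/n$. This forces $q>0$, and then
$$\epsilon q>\Big(\frac12-\frac2n\Big)R.\tag{4}$$
Since $a$ is integral, $\|r^j\|_1\ge\sum_i\langle q\alpha^j_i/p_j\rangle$ for every $j$. If $q<1/2$, this sum equals $2q\sum_i\langle\alpha_i^j/(2p_j)\rangle\ge2q\kappa\ell$. That contradicts (4), as $\epsilon\le1$ and $\ell$ is large. Hence $q\ge1/2$, and $N:=\lfloor q+1/2\rfloor$ satisfies $1\le N\le2q$.

If $\epsilon q\ge n$, then (3) is clear. Otherwise $N<2n/\epsilon_f<2^{(\ell-2)f}$, so fewer than $f$ of the primes divide $N$. For each other prime we have $\langle q/p_j\rangle\ge1/(2p_j)$, and Lemma 4.1 gives $\|r^j\|_1\ge\kappa\ell$. Thus $R\ge\kappa\ell(m-f)$, and (3) follows from (4).

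Apply Lemma 2.2, with dimension and cardinality both equal to $n-1$, to the sequence $\epsilon_3>\dots>\epsilon_{m-1}$. Consecutive terms have ratio $2^{\ell-2}$, and every $\gamma_f$ is $\Omega(\ell)$, so its hypotheses hold for large $n$. The resulting polytope is computable in polynomial time and has rank at least
$$(1-o(1))\sum_{f=4}^{m-1}\frac{\kappa\ell(m-f)}2\,(\ell-2)\ln2=\Big(\frac{\kappa\ln2}4-o(1)\Big)n^2 .$$
Since $\kappa\ln2/4>0.01592>1/63$, the theorem follows. $\square$

## 5. Estimating rank from the cardinality

We finish by showing that Theorem 3.3 is optimal up to a constant factor. For $d=n$, the upper bound below is Del Pia's theorem [5], apart from the constant. Our contribution is the dependence on $d$.

As in [3, 6], we reach a valid inequality through a sequence of approximations, lowering right-hand sides by one unit in two rounds. Inside $U_{n,d}$ only faces of the form $x_i=1$ enter the induction, so its overhead depends on $d$ rather than $n$.

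**Lemma 5.1.** *Let $P\subseteq U_{n,d}$ be a rational polytope. Let $a_tx\le b_t$ for $t=0,\dots,T$ be integer inequalities valid for $P_I$, with $(a_0,b_0)=(0,0)$. Suppose that for each $t\in[T]$, every $x\in U_{n,d}$ with $a_{t-1}x\le b_{t-1}$ satisfies $a_tx\le b_t+1$. Then $a_Tx\le b_T$ is valid for $P^{(2T+2d)}$.*

*Proof.* For $K\subseteq[n]$ with $|K|\le d$, let $F_K:=\{x: x_i=1\text{ for all }i\in K\}$. We show by induction on $t+d-|K|$ that $a_tx\le b_t$ is valid for $P^{(2(t+d-|K|))}\cap F_K$. This is trivial for $t=0$. It also holds for $|K|=d$, since then $P\cap F_K\subseteq\{\chi_K\}$.

In the remaining cases put $s:=2(t+d-|K|)-2$ and $R:=P^{(s)}\cap F_K$. By the hypothesis for $(t-1,K)$, the inequality $a_tx\le b_t+1$ is valid for $R$. Let $G$ be the face of $R$ on which it is tight. For $i\notin K$, the hypothesis for $(t,K\cup\{i\})$ shows that $x_i<1$ on $G$, so $x_i\le0$ is valid for $G'$. Thus $G'\subseteq G\cap\{\chi_K\}$. This set is empty, because integer points of $P$ satisfy $a_tx\le b_t$.

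It follows that $R'\cap G=\emptyset$, so $a_tx<b_t+1$ on the polytope $R'$. Hence $a_tx\le b_t$ is valid for $R''=P^{(s+2)}\cap F_K$. $\square$

The approximations come from a pigeonhole argument in the manner of Dirichlet, which bounds the total error over all scales.

**Lemma 5.2.** *For $\bar c\in\mathbb R^n$ and integers $j\ge0$, let*
$$\rho_j:=\min\big\{\|a-q\bar c\|_\infty: a\in\mathbb Z^n,\ q\in\mathbb Z,\ 2^j\le q<2^{j+1}\big\}.$$
*Then $\sum_{j\ge0}\rho_j\le3n/2$.*

*Proof.* Fix an integer $i\ge2$. Call $A\subseteq\mathbb Z$ *close* if, for all $q,q'\in A$, the vector $(q-q')\bar c$ is within $2^{-i}$ of $\mathbb Z^n$ in the maximum norm. Let $M_j$ be the largest size of a close set contained in $2^j$ consecutive integers. Then $M_0=1$ and $M_j\le M_{j+1}\le2M_j$. Partitioning $[0,1)^n$ into boxes of side $2^{-i}$ shows that $M_j\ge2^{j-in}$.

If $\rho_j>2^{-i}$, then no two elements of a close set have difference in $[2^j,2^{j+1})$, and so $M_{j+1}=M_j$. By the lower bound on $M_j$, this happens for at most $in$ values of $j$.

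As $\rho_j\le1/2$, the number $\rho_j$ is at most the sum of $2^{-i}$ over all $i\ge2$ with $2^{-i}<\rho_j$. Therefore $\sum_j\rho_j\le n\sum_{i\ge2}i2^{-i}=3n/2$. $\square$

**Theorem 5.3.** *Let $d\in[n]$ and let $P\subseteq[0,1]^n$ be a rational polytope with $P_I\subseteq U_{n,d}$. Then $\operatorname{rk}(P)\le(32d+12)\,n$. If $P\subseteq U_{n,d}$ and $d\le2$, then $\operatorname{rk}(P)\le20$.*

*Proof.* Apply Lemma 5.1 in $U_{n,n}$ to the inequalities $ex\le n-t$ for $t\in[n-d]$. It shows that $P^{(4n)}\subseteq U_{n,d}$. At the cost of $4n$ rounds we may thus assume that $P\subseteq U_{n,d}$. Let $S:=P\cap\mathbb Z^n$. If $S=\emptyset$, then Lemma 5.1 with the inequalities $0\le0$ and $0\le-1$ gives rank at most $2d+2$. So let $S\ne\emptyset$.

Intersect the cone $\{(c,\beta): cx\le\beta\text{ for all }x\in S\}$ with each orthant of $\mathbb R^{n+1}$. The extreme rays of these pointed cones give a description of $P_I$. Each ray is determined by $n$ independent homogeneous equations, whose coefficient vectors are unit vectors or vectors $(x,-1)$ with $x\in S$. By Cramer's rule and Hadamard's inequality, we may take $c$ integral with $\|c\|_\infty\le(d+1)^{n/2}\le2^J$, where $J:=nd$. It suffices to derive $cx\le h_S(c)$ for each such $c$.

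Apply Lemma 5.2 to $\bar c:=2^{-J}c$. For $0\le j\le J$, let $(a_j,q_j)$ attain $\rho_j$, with $(a_J,q_J)=(c,2^J)$. Put $a_{-1}:=0$. We can write $a_j=\lambda_ja_{j-1}+r_j$ with $\lambda_j\ge0$ and
$$\|r_0\|_\infty\le1,\qquad\|r_j\|_\infty\le\rho_j+4\rho_{j-1}\quad(j\in[J]).$$
Indeed, $q_0=1$ gives $\|a_0\|_\infty\le1$, and for $j\ge1$ we take $\lambda_j=q_j/q_{j-1}<4$.

Let $x^*\in S$ maximize $a_{j-1}$. Every $x\in U_{n,d}$ with $a_{j-1}x\le h_S(a_{j-1})$ satisfies
$$a_jx-h_S(a_j)\le a_j(x-x^*)\le r_j(x-x^*)\le g_j:=2d\|r_j\|_\infty .$$
Starting from $0\le0$, list for $j=0,\dots,J$ the inequalities $a_jx\le h_S(a_j)+l$ with $l=\lfloor g_j\rfloor,\dots,1,0$. This sequence satisfies the hypothesis of Lemma 5.1, with
$$T\le\sum_{j=0}^J(g_j+1)\le2d+10d\cdot\frac{3n}2+nd+1=16nd+2d+1 .$$
The original polytope therefore has rank at most $4n+2T+2d\le(32d+12)n$.

Now let $P\subseteq U_{n,d}$ with $d\le2$. The equations determining a ray $(c,\beta)$ then have the forms $c_i+c_j=\beta$, $c_i=\beta$, $c_i=0$ and $\beta=0$. Define $c'_i:=0$ if $c_i\in\{0,\beta\}$, and $c'_i:=\operatorname{sign}(c_i-\beta/2)$ otherwise. The vector $(c',0)$ solves the same equations. So either $(c,\beta)$ is a multiple of $(c',0)$, or $c'=0$ and every $c_i$ lies in $\{0,\beta/2,\beta\}$.

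In both cases we may scale $c$ to an integer vector with $\|c\|_\infty\le2$. Then $cx\le h_S(c)+8$ holds on $U_{n,d}$, and Lemma 5.1 with $T=8$ gives rank at most 20. $\square$

Theorems 3.3 and 5.3 together determine the worst case for every cardinality.

**Corollary 5.4.** *For sufficiently large $n$, the largest rank of a rational polytope contained in $U_{n,d}$ is at most 20 if $d\le2$, and is $\Theta(nd)$ if $3\le d\le n$, with absolute implied constants. For $3\le d\le n$, the order is still $\Theta(nd)$ among all rational polytopes $P\subseteq[0,1]^n$ with $P_I\subseteq U_{n,d}$.*

## References

[1] N. Alon and J.H. Spencer. *The probabilistic method*. Wiley-Interscience, 2000.

[2] Y. Benchetrit, S. Fiorini, T. Huynh, and S. Weltge. Characterizing polytopes in the 0/1-cube with bounded Chvátal-Gomory rank. arXiv:1611.06593, 2016.

[3] A. Bockmayr, F. Eisenbrand, M. Hartmann, and A.S. Schulz. On the Chvátal rank of polytopes in the 0/1 cube. *Discrete Applied Mathematics*, 98:21–27, 1999.

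[4] V. Chvátal, W. Cook, and M. Hartmann. On cutting-plane proofs in combinatorial optimization. *Linear Algebra and its Applications*, 114–115:455–499, 1989.

[5] A. Del Pia. A quadratic upper bound on the Chvátal rank of polytopes in the 0/1-cube. arXiv:2609.32210, 2026.

[6] F. Eisenbrand and A.S. Schulz. Bounds on the Chvátal rank of polytopes in the 0/1-cube. *Combinatorica*, 23(2):245–261, 2003.

[7] P. Erdős and A. Rényi. Probabilistic methods in group theory. *Journal d'Analyse Mathématique*, 14:127–138, 1965.

[8] O. Goldreich, D. Ron, and M. Sudan. Chinese remaindering with errors. *IEEE Transactions on Information Theory*, 46(4):1330–1338, 2000.

[9] J. Justesen. A class of constructive asymptotically good algebraic codes. *IEEE Transactions on Information Theory*, 18(5):652–656, 1972.

[10] S. Pokutta and G. Stauffer. Lower bounds for the Chvátal-Gomory rank in the 0/1 cube. *Operations Research Letters*, 39(3):200–203, 2011. Statements are cited from the version of February 4, 2011.

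[11] T. Rothvoß and L. Sanità. 0/1 polytopes with quadratic Chvátal rank. *Operations Research*, 65(1):212–220, 2017. Statements are cited from arXiv:1204.4753.

[12] A. Schrijver. *Theory of linear and integer programming*. Wiley, 1986.
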